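# QUADRATIC CONVERGENCE OF A SEMISMOOTH LEAST SQUARES METHOD FOR $C^\infty$ COMPLEMENTARITY PROBLEMS UNDER A ŁOJASIEWICZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra proved that their semismooth Levenberg-Marquardt method for complementarity problems converges quadratically at R-regular solutions. We modify the method and prove Q-quadratic convergence to any accumulation point near which the problem function is infinitely differentiable and at which the merit function satisfies a Łojasiewicz inequality. The exponent is arbitrary and unknown, and the function need not be analytic. The limit may be a degenerate, singular and nonisolated solution, or a stationary point with nonzero residual. The method evaluates only the function and its Jacobian, and its subproblems are linear systems. The result is asymptotic and assumes exact arithmetic. If the inequality is dropped, or if only finitely many derivatives exist, no deterministic method with a bounded number of evaluations per iteration converges superlinearly on all problems.

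**Keywords:** Complementarity problems, nonlinear least squares reformulation, Łojasiewicz inequality, deflation, global convergence, quadratic convergence.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We consider the complementarity problem

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad\forall i=1,\dots,n.\tag{1}$$

Kanzow and Petra [14] combine the Fischer-Burmeister function $\phi_{FB}(a,b):=\sqrt{a^2+b^2}-a-b$ with a term measuring the complementarity gap. For a fixed $\lambda\in(0,1)$, they work with

$$\Phi(x):=\begin{pmatrix}\big(\lambda\phi_{FB}(x_i,F_i(x))\big)_{i=1}^n\\ \big((1-\lambda)(x_i)_+F_i(x)_+\big)_{i=1}^n\end{pmatrix},\qquad\Psi(x):=\tfrac12\|\Phi(x)\|^2,$$

and minimize $\Psi$ by a Levenberg-Marquardt method. Its accumulation points are stationary. If one of them is an R-regular solution and the parameters are chosen suitably, the whole sequence converges superlinearly, and quadratically if $F'$ is locally Lipschitzian [14, Theorems 3.2 and 3.3].

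That method cannot do without some regularity. For $n=1$ and $F(x)=(x-1)^3$, a step from $x$ has length at most $\|\Phi(x)\|/\|\Phi'(x)\|=(\frac13+o(1))|x-1|$ as $x\to1$, whatever the Levenberg-Marquardt parameter is. The convergence is therefore linear at best.

Later work has relaxed R-regularity in several ways:

- Following the theory for smooth equations [19], nonisolated solutions are treated under Lipschitzian error bounds. See [6] for monotone problems and [9] for the piecewise error bound.
- Active-set and singular Newton methods cover isolated solutions under a rank condition [7] or 2-regularity [13].
- Hölderian error bounds give superlinear rates for a restricted range of exponents [2, 15]; in [15] the exponent must exceed $1/2$. Under a Łojasiewicz inequality with an arbitrary exponent, convergence is proved in [2], but not a superlinear rate.
- For polynomial and analytic equations, deflation restores quadratic convergence at singular zeros by adding differentiated equations [10, 11, 16, 17]. Nonisolated zeros are treated in [12, 20].

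Our assumption is the *Łojasiewicz inequality* at a stationary point $x^*$: there are $c>0$ and $\theta\in(0,1)$ such that

$$\|\nabla\Psi(x)\|\ge c\,|\Psi(x)-\Psi(x^*)|^\theta\qquad\text{for all }x\text{ near }x^*.\tag{2}$$

We supplement the method of [14] by Newton steps for a deflated system. Our main result, Theorem 3.4, states that the iterates converge Q-quadratically whenever they have an accumulation point $x^*$ such that (2) holds and $F$ is $C^\infty$ near $x^*$. The method has the following features:

- It needs no rank condition, monotonicity, strict complementarity or isolatedness, and $x^*$ need not solve (1).
- It uses only values of $F$ and $F'$, and it is not told $\theta$ or any multiplicity.
- Under the above assumptions, each sufficiently late step costs one linear system and a fixed number of evaluations.
- For merely differentiable data, it keeps the global convergence and the rates at R-regular solutions known from [14].

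Several ingredients are borrowed. The added equations are a form of the differential deflation in [11, 17]. Logarithmic thresholds for deciding which functions vanish at the limit go back to [8]. Tentative full steps with a fallback follow the watchdog technique [5], and the passage from (2) to a path of finite length is classical, see [1].

The new difficulty arises for nonanalytic $F$ at nonisolated points. There, even the exactly deflated system can have zeros arbitrarily close to $x^*$ which are not stationary (Example 4.1), so deflation alone does not work. We resolve this by an acceptance test whose radius depends on the number of deflated equations and on an exponent learned from the iterates. This test and its analysis are our main contribution.

Section 2 studies $\Psi$ and the deflated system. Section 3 contains the algorithm and its convergence theory. Section 4 gives a nonanalytic example and shows that neither hypothesis can be removed. Section 5 discusses the limits of the results.

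Norms are Euclidean, and $z_+:=\max\{0,z\}$. The rows of a matrix in $\partial_C\Phi(x)$ are Clarke generalized gradients of the components of $\Phi$. We abbreviate

$$\rho(x):=\|\nabla\Psi(x)\|,\qquad\mathcal C:=\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}.$$

The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2 Properties of $\Psi$ and of the Deflated System

We have $\Psi(x)=\sum_i\psi(x_i,F_i(x))$ with

$$\psi(a,b):=\tfrac12\lambda^2\phi_{FB}^2(a,b)+\tfrac12(1-\lambda)^2a_+^2b_+^2 .$$

The function $\psi$ is semialgebraic, and it is $C^\infty$ outside $\mathcal C$. Its gradient vanishes on $\mathcal C$. The gradient is also locally Lipschitzian, since $\nabla\phi_{FB}^2$ is positively homogeneous of degree one and smooth away from the origin. The next result collects what we need from [14, Section 2].

**Proposition 2.1**

*(a) $\Psi$ is continuously differentiable, and $\nabla\Psi(x)=H^T\Phi(x)$ for all $H\in\partial_C\Phi(x)$. The partial derivatives of $\psi$ satisfy $\psi_a\psi_b\ge0$.*

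*(b) A stationary point at which $F'$ is a $P_0$-matrix solves (1). If $F$ is monotone and (1) is strictly feasible, the level sets of $\Psi$ are compact.*

*(c) Near an R-regular solution $x^*$, the smallest singular values of the matrices $H\in\partial_C\Phi(x)$ are bounded away from zero, and $\Phi(x)-H(x-x^*)=o(\|x-x^*\|)$. This remainder is $O(\|x-x^*\|^2)$ if $F'$ is locally Lipschitzian.*

Fix $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. An *LM step* from a nonstationary point $x$ chooses $H\in\partial_C\Phi(x)$, solves

$$(H^TH+\nu I)d=-\nabla\Psi(x),\qquad\nu:=\min\{1,\Psi(x)/\rho(x)\},\tag{3}$$

and sets $x^+:=x+td$. Here $t$ is the largest number in $\{1,\beta,\beta^2,\dots\}$ with

$$\Psi(x+td)\le\Psi(x)+\sigma t\nabla\Psi(x)^Td.\tag{4}$$

This is the step of [14] with a particular choice of the parameter.

**Lemma 2.2** *Let $x^*$ be stationary. For all nonstationary $x$ near $x^*$, we have:*

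*(a) $\Psi(x)-\Psi(x^+)\ge c\sqrt\nu\,\rho(x)\,\|x^+-x\|$.*

*(b) $\Psi(x)-\Psi(x^+)\ge c\,\rho(x)^3$, provided that $F'$ is Lipschitzian near $x^*$.*

**Proof.** Put $B:=H^TH+\nu I$ and $w:=d^TBd=-\nabla\Psi(x)^Td$. The matrices $H$ and $B$ are locally bounded, and

$$\nu\|d\|^2\le w,\qquad\rho(x)^2\le\|B\|w,\qquad w=\Phi(x)^THB^{-1}H^T\Phi(x)\le2\Psi(x).\tag{5}$$

The first two inequalities give $w\ge c\sqrt\nu\rho(x)\|d\|$, so (a) follows from (4).

For (b), note that $\|d\|\le\rho(x)$ if $\nu=1$, and that otherwise $\|d\|^2\le2\Psi(x)/\nu=2\rho(x)$. Hence the segment from $x$ to $x+d$ lies in a neighborhood on which $\nabla\Psi$ has a Lipschitz constant $L$. By (5), condition (4) holds for all $t\le\min\{1,\nu/L\}$. The accepted stepsize therefore satisfies $t\ge c\nu$. Moreover, $\rho(x)^2\le2\|H\|^2\Psi(x)$ implies $\nu\ge c\rho(x)$. Thus $\sigma tw\ge c\rho(x)^3$. □

We next give two sufficient conditions for (2).

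**Proposition 2.3** *Inequality (2) holds at a stationary point $x^*$ in each of the following cases:*

*(a) $F$ is real analytic near $x^*$.*

*(b) $x^*$ solves (1), $F$ is $C^\infty$ near $x^*$, and $\|\Phi(x)\|\ge c\|x-x^*\|^p$ near $x^*$ for some integer $p\ge1$.*

**Proof.** (a) The graph of $\Psi$ over a small closed ball around $x^*$ is a projection of a compact semianalytic set, so it is subanalytic. By [4, Theorem 3.1], a subanalytic function which is continuous on its closed domain satisfies the Łojasiewicz inequality at each critical point.

(b) Let $\tilde\Psi$ be the merit function obtained by replacing $F$ with its Taylor polynomial of degree $2p+1$ at $x^*$. It is semialgebraic and continuously differentiable. With $e:=x-x^*$, the usual curve selection argument shows that

$$\tilde\Psi(x)\le2\|e\|\,\|\nabla\tilde\Psi(x)\|\qquad\text{near }x^*.\tag{6}$$

Indeed, otherwise the curve selection lemma [3] gives a continuous semialgebraic curve $\gamma$ with $\gamma(0)=x^*$ on which (6) fails for $t>0$. Its Puiseux expansions have the form $\gamma(t)-x^*=vt^a+\cdots$ and $\tilde\Psi(\gamma(t))=wt^b+\cdots$ with $v\ne0$ and $w>0$. Here $b\ge a>0$, because $\tilde\Psi$ is locally Lipschitzian and vanishes at $x^*$. Differentiation gives $\|e\|\|\nabla\tilde\Psi\|\ge(b/a-o(1))\tilde\Psi$ along the curve, a contradiction.

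Both $\Psi-\tilde\Psi$ and $\nabla\Psi-\nabla\tilde\Psi$ are $O(\|e\|^{2p+1})=o(\Psi(x))$. Hence (6) implies $\Psi(x)\le3\|e\|\rho(x)$ near $x^*$. This yields (2) with $\theta=1-\frac1{2p}$. □

We now construct the deflated system. Let $V\subseteq\{1,\dots,n\}$. A *jet function* is a $C^\infty$ function $p$ of $x$ and of finitely many variables $u_\alpha\in\mathbb R^n$, indexed by multi-indices $\alpha$. Its domain is the set where $(x_i,u_{0,i})\notin\mathcal C$ for all $i\in V$. Its total derivatives are the jet functions

$$D_jp:=\frac{\partial p}{\partial x_j}+\sum_{\alpha,i}\frac{\partial p}{\partial u_{\alpha,i}}\,u_{\alpha+e_j,i}.$$

For $h>0$, let $p^h(x)$ be the value of $p$ when each $u_\alpha$ is the forward difference quotient of $F$ at $x$ of order $\alpha$ and mesh size $h$. In particular, $u_0=F(x)$. Computing $p^h(x)$ requires only finitely many values of $F$.

Where $F$ is $C^\infty$, let $p^0(x)$ be the value of $p$ for $u_\alpha=\partial^\alpha F(x)$. For each fixed $p$, locally uniformly in $x$, we have

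$$(D_jp)^0=\partial_j(p^0),\qquad p^h(x)=p^0(x)+O(h).\tag{7}$$

For operators $X_j$ and a word $w=(j_1,\dots,j_l)$, we write $X_w:=X_{j_1}\cdots X_{j_l}$. The empty word gives the identity.

**Procedure 2.4** (Selection of Equations; input $x,\tau,N$)

(D.0) Set $h:=\tau^2$ and $V:=\{i\mid|\phi_{FB}(x_i,F_i(x))|>\tau\}$. Among the $3n$ jet functions

$$x_j,\qquad u_{0,j},\qquad D_j\sum_{i\in V}\psi(x_i,u_{0,i})\qquad(j=1,\dots,n),$$

call $f$ *active* if $|f^h(x)|\le\tau$. Set $J:=\{1,\dots,n\}$ and $X_j:=D_j$, and start with an empty list.

(D.1) Consider the triples $(f,w,j)$ with $f$ active, $w$ a word over $J$ of length less than $N$, and $j\in J$. Order them by the length of $w$, and break ties lexicographically. Find the first one for which $g:=X_wf$ satisfies

$$|g^h(x)|\le\tau<|(X_jg)^h(x)|.$$

If there is none, return $V$ and the list.

(D.2) Append $g$ to the list and remove $j$ from $J$. Replace each $X_l$, $l\in J$, by $(X_jg)X_l-(X_lg)X_j$. Go to (D.1).

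The list has at most $n$ entries. For the analysis, we also use the *exact* version with input $(x^*,0,\infty)$. Here $h=0$, the tests ask whether certain numbers vanish, and the words have arbitrary length.

**Lemma 2.5** *Let $x^*$ be stationary and let $F$ be $C^\infty$ near $x^*$. Let $V_*$ and $g_1,\dots,g_r$ be the output of the exact version, and put $G:=(g_1^0,\dots,g_r^0)^T$. Then $G(x^*)=0$ and $G'(x^*)$ has rank $r$. Moreover, there are constants $C,C_1,C_2,\dots$ such that, on a fixed neighborhood of $x^*$,*

$$\rho(x)\le C\|G(x)\|+C_m\|x-x^*\|^m\qquad\forall m\ge1.\tag{8}$$

**Proof.** After substituting the derivatives of $F$, each $X_l$ becomes a smooth vector field near $x^*$. We claim that, at every stage:

- the fields $X_l$, $l\in J$, annihilate the listed functions identically;
- these fields are linearly independent at $x^*$;
- the listed functions have linearly independent gradients at $x^*$.

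The update in (D.2) preserves the first property by construction. It preserves the second because $(X_jg)^0(x^*)\ne0$. It preserves the third because $X_j$ annihilates the earlier functions, whereas $(X_jg)^0(x^*)\neq0$. This proves the claim.

Consequently, $M:=G^{-1}(0)$ is a smooth manifold of dimension $n-r$ near $x^*$. The final fields are tangent to $M$ and span its tangent space at $x^*$.

Let $f$ be active, so that $f^0(x^*)=0$. Since no triple passes the last test, induction on the length of $w$ gives $(X_wf)^0(x^*)=0$ for all words $w$ over the final set $J$. It follows that the Taylor series of $f^0|_M$ at $x^*$ vanishes. For if its first nonzero derivative in some chart had order $l$, then the numbers $(X_wf)^0(x^*)$, with $w$ of length $l$, would be the values of this $l$-linear form on a basis, and they could not all be zero.

For $x$ near $x^*$ there is $\hat x\in M$ with $\|x-\hat x\|\le C\|G(x)\|\le C\|x-x^*\|$. Comparing $f^0(x)$ with $f^0(\hat x)$, we see that $|f^0(x)|$ is bounded by the right-hand side of (8).

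It remains to bound $\rho(x)$ by a multiple of the sum of the $|f^0(x)|$ over all active $f$. Let $i\notin V_*$. Replacing the active entries of $(x_i,F_i(x))$ by zero gives a point of $\mathcal C$. Since $\nabla\psi$ is locally Lipschitzian and vanishes on $\mathcal C$, the gradient of the $i$th summand of $\Psi$ obeys the required bound, and it vanishes at $x^*$. As $x^*$ is stationary, the gradient of $\sum_{i\in V_*}\psi(x_i,F_i(x))$ also vanishes at $x^*$. Its components are therefore active themselves. □

Let $N_*$ be a positive integer exceeding the lengths of all words selected by the exact version.

**Lemma 2.6** *In the setting of Lemma 2.5, let $\tau_k>0$, $\tau_k\to0$ and $\|x^k-x^*\|=o(\tau_k)$. Then there is $k_0$ such that the following holds for all $k\ge k_0$ and all $N\ge1$. Procedure 2.4 with input $(x^k,\tau_k,N)$ returns $V_*$ and a list which either begins with $g_1,\dots,g_r$ or has fewer than $r$ entries. For $N=N_*$, the list is exactly $g_1,\dots,g_r$.*

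**Proof.** The Lipschitz continuity of $\phi_{FB}(x_i,F_i(x))$ gives $V=V_*$ for large $k$. For a fixed jet function $p$, (7) shows that $p^h(x^k)=p^0(x^*)+o(\tau_k)$. Hence, for large $k$, we have $|p^h(x^k)|\le\tau_k$ if and only if $p^0(x^*)=0$.

Choose $k_0$ so that this equivalence holds for the finitely many functions which the exact version tests in (D.0), or in (D.1) with words shorter than $N_*$. Suppose that both versions have made the same first $s<r$ selections. If the next word of the exact version is shorter than $N$, both versions select the same triple, since they agree on it and on all preceding triples. Otherwise all triples available to the computed version fail, and it stops with $s$ entries. For $N=N_*$, only the first case occurs, and all tests fail after the $r$th selection. □

We apply a safeguarded minimum-norm Newton method to the selected equations. As in Steffensen's method, the mesh size is tied to the residual.

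**Procedure 2.7** (Newton Run; input $x$, $\tau\in(0,1)$, $V$, and a list $p_1,\dots,p_s$)

(R.0) Set $y^0:=x$, $\delta_0:=\tau/2$ and $j:=0$.

(R.1) If $\rho(y^j)=0$, terminate the whole method. If $(y_i^j,F_i(y^j))\in\mathcal C$ for some $i\in V$, FAIL.

(R.2) With $h_j:=(\tau\rho(y^j))^2$, form $b_j:=(p_l^{h_j}(y^j))_l$ and $A_j:=((D_ip_l)^{h_j}(y^j))_{l,i}$. If $\operatorname{rank}A_j<s$, FAIL. Otherwise set $d^j:=-A_j^T(A_jA_j^T)^{-1}b_j$.

(R.3) If $\|d^j\|<\tau\rho(y^j)$, RETURN $y^j$. Otherwise, if $\|d^j\|>\delta_j$, FAIL.

(R.4) Set $y^{j+1}:=y^j+d^j$, $\delta_{j+1}:=\|d^j\|^2/\tau$, $j\leftarrow j+1$, and go to (R.1).

Thus a run returns a point when the selected equations are solved much more accurately than $\nabla\Psi=0$.

**Lemma 2.8**

*(a) All points of a run lie within distance $\tau$ of $x$. An infinite run converges Q-quadratically to a stationary point.*

*In the setting of Lemma 2.5 with $r\ge1$, there are $\varepsilon>0$ and constants $C,C_1,C_2,\dots$ such that the following holds whenever $V=V_*$, $\tau\le\varepsilon$ and $\|x-x^*\|\le\varepsilon\tau$:*

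*(b) If the list begins with $g_1,\dots,g_r$ and the run returns $y$, then $\rho(y)\le C_m\|y-x^*\|^m$ for all $m\ge1$.*

*(c) If the list equals $g_1,\dots,g_r$, the run does not fail, and $\|y^j-x^*\|\le C\|x-x^*\|$ for all its points.*

**Proof.** (a) Every step taken satisfies $0<\tau\rho(y^j)\le\|d^j\|\le\tau2^{-2^j}$, and these upper bounds sum to less than $\tau$. An infinite run therefore has a limit $\bar y$, and $\rho(\bar y)=0$. The inequality $\|d^{j+1}\|\le\|d^j\|^2/\tau$ implies $\|y^j-\bar y\|/\|d^j\|\to1$, and hence Q-quadratic convergence.

For (b) and (c), take $\varepsilon$ small. By (a), the run stays in a neighborhood on which (7) and (8) apply to $g_1,\dots,g_r$, the function $\rho$ is Lipschitzian, and $\rho\le1$.

(b) Let $y=y^j$. The first $r$ rows of $b_j+A_jd^j=0$ and (7) give

$$\|G(y)\|\le C(\|d^j\|+h_j)\le C\tau\rho(y).$$

Insert this into (8). For small $\varepsilon$, the first term on the right can be absorbed on the left.

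(c) We have $\|b_j-G(y^j)\|+\|A_j-G'(y^j)\|\le Ch_j$. For small $\varepsilon$, the matrices $A_j$ thus have full row rank and uniformly bounded pseudoinverses. No failure occurs in (R.1) either, by the definition of $V_*$.

Since $h_0\le C\|x-x^*\|^2$, we get $\|d^0\|\le C\|x-x^*\|\le\tau/2$. If step $j$ is taken, then $h_j\le\|d^j\|^2$, and the Lipschitz continuity of $\rho$ gives $h_{j+1}\le C\|d^j\|^2$. Taylor's theorem yields

$$G(y^{j+1})=b_j+A_jd^j+O(h_j+\|d^j\|^2)=O(\|d^j\|^2).$$

Hence $\|d^{j+1}\|\le C\|d^j\|^2\le\delta_{j+1}$, provided that $\varepsilon\le1/C$. So the run does not fail. Its length is at most $2\|d^0\|\le C\|x-x^*\|$. □

## 3 Algorithm and Convergence

The algorithm uses the increasing function $\tau(t):=\log^{-2}(\mathrm e+1/t)$, $t>0$. Two of its properties matter. First, $t^\kappa=o(\tau(t))$ as $t\to0$ for every $\kappa>0$. Second, the sum $\sum_{i\ge0}\tau(2^{-i}t)$ is finite, and it tends to zero with $t$ by dominated convergence.

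**Algorithm 3.1** (Semismooth Levenberg-Marquardt Method with Deflation)

(S.0) Choose $x^0\in\mathbb R^n$ and a sequence $\{N_k\}$ of positive integers in which each positive integer occurs infinitely often, such as $1,2,1,3,1,2,1,4,\dots$ Set $q_{-1}:=1$ and $k:=0$.

(S.1) If $\rho(x^k)=0$: STOP. Set $\mu_k:=\min_{j\le k}\rho(x^j)$ and $\tau_k:=\tau(\mu_k)$. Let $\ell_{j,k}$ be the total length of the LM steps taken between $x^j$ and $x^k$. Let $q_k$ be the smallest integer $q\ge q_{k-1}$ with

$$\ell_{j,k}\le q\,\mu_j^{1/q}\qquad\forall j<k.\tag{9}$$

(S.2) Apply Procedure 2.4 to $(x^k,\tau_k,N_k)$, and let $s_k$ be the length of the list. If $s_k\ge1$, start Procedure 2.7 at $x^k$ with $\tau_k$ and this output.

(S.3) If the run returns a point $y$ with

$$\Psi(y)\le\Psi(x^k),\qquad\rho(y)\le\mu_k\min\{\tfrac12,\mu_k\},\qquad\|y-x^k\|\le\mu_k^{1/((s_k+1)q_k)},\tag{10}$$

set $x^{k+1}:=y$ and call this step a *jump*. Otherwise obtain $x^{k+1}$ from $x^k$ by the LM step (3), (4). Set $k\leftarrow k+1$, and go to (S.1).

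We call the $x^k$ the *outer iterates*. If the run started at $x^k$ is infinite, the *generated sequence* is $x^0,\dots,x^k,y^1,y^2,\dots$ Otherwise it consists of the outer iterates. The method can terminate only at a stationary point, and we assume from now on that it does not terminate.

**Theorem 3.2** *For every continuously differentiable $F$, Algorithm 3.1 is well defined and all accumulation points of the generated sequence are stationary points of $\Psi$.*

**Proof.** The integer $q_k$ exists because $q\mu_j^{1/q}\to\infty$ as $q\to\infty$. Procedure 2.4 is finite, and the line search terminates because (3) gives a descent direction. Lemma 2.8 (a) settles the case of an infinite run. So assume that there is none, and let $\{x^k\}_K\to x^*$.

Suppose first that $K$ contains infinitely many jumps. Each jump at least halves $\mu_k$, so $\mu_k\to0$. Along these jumps we have $\|x^{k+1}-x^k\|\le\tau_k\to0$ and $\rho(x^{k+1})\to0$. Hence $\rho(x^*)=0$.

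Otherwise we argue as in [14]. If $\rho(x^*)>0$, the parameters $\nu$ have a positive limit on $K$. On a further subsequence, the directions converge to some $d^*$ with $\nabla\Psi(x^*)^Td^*<0$. Since $\{\Psi(x^k)\}$ is nonincreasing and convergent, (4) forces the stepsizes $t_k$ to zero on this subsequence. The failure of (4) at $t_k/\beta$ then gives $(1-\sigma)\nabla\Psi(x^*)^Td^*\ge0$, a contradiction. □

The following lemma does not need higher derivatives.

**Lemma 3.3** *Let (2) hold at a stationary point $x^*$. There are $C,\kappa>0$, and for every $\varepsilon>0$ there is $\delta>0$, with the following property. Suppose that $\Psi(x^l)\ge\Psi(x^*)$ for all outer iterates, and that $\|x^k-x^*\|\le\delta$ for some $k$. Then all later points, including those of the runs, lie within distance $\varepsilon$ of $x^*$, and $\ell_{j,l}\le C\rho(x^j)^\kappa$ for $k\le j\le l$.*

**Proof.** We may assume that (2), Lemma 2.2 (a) and $|\Psi-\Psi(x^*)|\le1$ hold on the $\varepsilon$-ball around $x^*$. The numbers $\Delta_l:=\Psi(x^l)-\Psi(x^*)$ are nonnegative and nonincreasing. For an LM step from a point $x^l$ in the ball, we have $\Delta_l>0$ and

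$$\nu\rho(x^l)^2\ge\min\{\rho(x^l)^2,\Delta_l\,\rho(x^l)\}\ge c\Delta_l^{1+\theta}.$$

With $\omega:=(1-\theta)/2$, Lemma 2.2 (a) and the concavity of $t\mapsto t^\omega$ give

$$\|x^{l+1}-x^l\|\le C\Delta_l^{\omega-1}(\Delta_l-\Delta_{l+1})\le C(\Delta_l^\omega-\Delta_{l+1}^\omega).\tag{11}$$

The jumps from iteration $k$ on have total length at most $\sum_i\tau(2^{-i}\mu_k)$, and each run stays within distance $\tau_k$ of its starting point. Since $\mu_k\le\rho(x^k)$, we can choose $\delta$ so that

$$\delta+C\Delta_k^\omega+\sum_{i\ge0}\tau(2^{-i}\mu_k)+\tau_k<\varepsilon .$$

By induction, no later point leaves the ball. Finally, (11) and (2) give $\ell_{j,l}\le C\Delta_j^\omega\le C\rho(x^j)^{\omega/\theta}$. □

We can now prove the main result.

**Theorem 3.4** *Let $x^*$ be an accumulation point of a sequence generated by Algorithm 3.1. Assume that $F$ is $C^\infty$ near $x^*$ and that (2) holds at $x^*$. Then:*

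*(a) One of the runs is infinite. From then on, every step is a full step which requires one linear system of order at most $n$, one Jacobian of $F$, and a fixed number of values of $F$.*

*(b) The whole generated sequence converges to $x^*$.*

*(c) The convergence is Q-quadratic.*

**Proof.** By Lemma 2.8 (a), it suffices to show that some run is infinite. Suppose that none is. Then there are infinitely many outer iterates, $\rho(x^k)>0$ for all $k$, and $\Psi(x^k)$ decreases to $\Psi(x^*)$. By Theorem 3.2 and Lemma 3.3, we have $x^k\to x^*$ and $\mu_k\to0$.

*Step 1: A Hölder estimate for the iterates.* Let $\ell_j$ be the total length of all LM steps from iteration $j$ on. Lemma 3.3 gives $\ell_j\le C\rho(x^j)^\kappa$ for large $j$, and thus for all $j$ after enlarging $C$. Since $\ell_j$ is nonincreasing, it follows that $\ell_j\le C\mu_j^\kappa$.

Every integer $q\ge\max\{C,1/\kappa,\ell_0\}$ therefore satisfies (9) for all $k$. Hence $q_k$ is eventually equal to a constant $q$, and $\ell_k\le q\mu_k^{1/q}$.

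Each jump at least halves $\mu_k$. If all sufficiently late jumps satisfy $s_k\le s$, where $s\ge0$, then summing the last inequality in (10) gives

$$\|x^k-x^*\|\le C\mu_k^{1/((s+1)q)}\qquad\text{for large }k.\tag{12}$$

In particular, (12) holds with $s=n$. This has two consequences. First, $\|x^k-x^*\|=o(\tau_k)$, so Lemma 2.6 applies. Second, since $\mu_k\le\rho(x^k)\to0$, we have

$$\frac{\rho(x^k)}{\|x^k-x^*\|^m}\to\infty\qquad\text{for }m:=2(n+1)q.\tag{13}$$

*Step 2: Late jumps use fewer than $r$ equations.* Let $g_1,\dots,g_r$ be the exact list at $x^*$. By (8) and (13), we have $r\ge1$, so Lemma 2.8 (b) and (c) apply for large $k$.

If a late jump used a list beginning with $g_1,\dots,g_r$, Lemma 2.8 (b) would give $\rho(x^{k+1})\le C_m\|x^{k+1}-x^*\|^m$. By (13), this can happen only finitely often. Lemma 2.6 then shows that all sufficiently late jumps satisfy $s_k\le r-1$. Thus (12) improves to

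$$\|x^k-x^*\|\le C\mu_k^{1/(rq)}.\tag{14}$$

*Step 3: A late jump with $r$ equations must occur.* Consider large $k$ with $N_k=N_*$. By Lemma 2.6, the list is exactly $g_1,\dots,g_r$. The run does not fail by Lemma 2.8 (c), and it is finite by assumption. Hence it returns a point $y$. From (14) and Lemma 2.8 (b), (c), with $m=4rq$, we obtain

$$\|y-x^k\|\le C\mu_k^{1/(rq)},\qquad\rho(y)\le C\mu_k^4.$$

Since $s_k=r$ and $1/(rq)>1/((r+1)q)$, the last two tests in (10) are passed for large $k$.

By Step 2, no jump takes place. So the first test fails, and $x^{k+1}$ results from an LM step. Lemma 2.2 (b) and (2) now give

$$c\mu_k^3\le\Psi(x^k)-\Psi(x^{k+1})\le\Psi(x^k)-\Psi(x^*)<\Psi(y)-\Psi(x^*)\le C\rho(y)^{1/\theta}\le C\mu_k^4 .$$

This is impossible, because $N_k=N_*$ infinitely often and $\mu_k\to0$. □

Only finitely many operations precede the infinite run. An error of at most $\varepsilon$ is therefore reached after $\log_2\log(1/\varepsilon)+O(1)$ linear systems in total, where the constant depends on $F$ and $x^0$.

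**Corollary 3.5**

*(a) Let $F$ be real analytic on $\mathbb R^n$. Then the generated sequence either tends to infinity in norm or converges Q-quadratically to a stationary point. If $F$ is also monotone and (1) is strictly feasible, it converges Q-quadratically to a solution from every starting point.*

*(b) Let $x^*$ be a solution at which (2) holds and near which $F$ is $C^\infty$. For every $x^0$ sufficiently close to $x^*$, the generated sequence converges Q-quadratically to a solution.*

**Proof.** Part (a) follows from Theorems 3.2 and 3.4 together with Propositions 2.3 (a) and 2.1 (b).

In (b), Lemma 3.3 with $k=0$ confines the sequence to a small ball around $x^*$. An accumulation point is stationary, so it solves (1) by (2). Inequality (2) then holds at this point as well, and Theorem 3.4 applies. □

Finally, we check that the modification does not affect the rates obtained in [14] under weaker smoothness.

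**Theorem 3.6** *Let $F$ be continuously differentiable, and let an accumulation point $x^*$ of the generated sequence be an R-regular solution. Then the whole sequence converges to $x^*$ Q-superlinearly, and all sufficiently late LM steps have stepsize one. The convergence is Q-quadratic if $F'$ is locally Lipschitzian.*

**Proof.** By Lemma 2.8 (a), we may assume that no run is infinite. Put $e:=x-x^*$. By Proposition 2.1 (a) and (c), both $\|\Phi(x)\|$ and $\rho(x)$ lie between positive multiples of $\|e\|$ near $x^*$. Hence (2) holds with $\theta=\frac12$, and Lemma 3.3 gives $x^k\to x^*$.

For a jump, (10) yields $\|x^{k+1}-x^*\|\le C\rho(x^k)^2\le C\|x^k-x^*\|^2$. For an LM step, we have $\nu=O(\|e\|)$ and

$$e+d=(H^TH+\nu I)^{-1}\big(\nu e-H^T(\Phi(x)-He)\big).$$

The right-hand side is $o(\|e\|)$, and it is $O(\|e\|^2)$ if $F'$ is locally Lipschitzian. Thus $\Psi(x+d)=o(\Psi(x))$. Since $-\nabla\Psi(x)^Td\le2\Psi(x)$ by (5) and $\sigma<\frac12$, condition (4) eventually holds for $t=1$. □

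## 4 A Nonanalytic Example and Sharpness of the Assumptions

Both parts of this section use the same estimate. If $a$ is near a fixed positive number and $b$ is small, then $\psi(a,b)\le Cb^2$ and $|\psi_b(a,b)|\ge c|b|$. Now suppose that $\Psi(x)=\psi(x_i,f(x))$ near a solution $x^*$ with $x_i^*>0$, and that $\partial_if\ge0$. Since $\psi_a\psi_b\ge0$, we obtain near $x^*$ that

$$\Psi(x)\le Cf(x)^2,\qquad\rho(x)\ge c\,|f(x)|\,\partial_if(x).\tag{15}$$

### 4.1 A Problem for Which Deflation Alone Fails

**Example 4.1** Let $\vartheta:\mathbb R\to[0,1]$ be a $C^\infty$ function whose zero set is a Cantor set containing $1$. All derivatives of $\vartheta$ vanish at $1$. With $t:=x_2-1$, define

$$F(x):=(0,f(x))^T,\qquad f(x):=t^3+\vartheta(x_1)t+\vartheta(x_1)^2,\qquad x^*:=(1,1)^T.$$

We have $\partial_2f=3t^2+\vartheta$ and $|f|\le C(\partial_2f)^{3/2}$. By (15), inequality (2) holds with $\theta=5/6$. Hence Corollary 3.5 (b) applies at $x^*$.

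The solutions near $x^*$ form a curve on which $|t|\le\vartheta(x_1)$, so $x^*$ is not isolated. The point $(1,1+t)$ has distance $(1+o(1))|t|$ from this curve, whereas its residual is $O(|t|^3)$. Thus no error bound with an exponent above $1/3$ holds.

The exact version of Procedure 2.4 selects the single equation $\partial_2^2f=6(x_2-1)=0$. A zero $(x_1,1)$ of this equation near $x^*$ is stationary only if $x_1$ belongs to the Cantor set. Newton's method for the deflated system therefore misses the solution set from a dense open set of starting points near $x^*$.

### 4.2 Lower Bounds

Consider any deterministic method for $n=1$ which produces points $z_1,z_2,\dots$ Each point may depend on the germs of $F$ at the previous points, and hence on all derivatives which exist there. The iterates of the method are counted among these points.

Part (b) below is in the spirit of the optimality of bisection for zeros of infinite multiplicity [18]. The same kind of adversary argument also gives part (a).

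**Theorem 4.2** *Fix such a method and an integer $p\ge1$. In each of the following classes, there is a monotone function $F$ such that (1) is strictly feasible, has a unique solution $\xi$, and $|z_k-\xi|\ge64^{-k}$ for all $k$:*

*(a) the functions $F\in C^p$ for which (2) holds at the solution;*

*(b) the functions $F\in C^\infty$.*

**Proof.** Choose an odd $C^\infty$ function $S$ with $S=0$ on $[0,2]$, $S'>0$ on $(2,10)$, and $S=1$ on $[10,\infty)$. For $\xi\in[1,2)$, put $c_j:=2^{-j}\lfloor2^j\xi\rfloor$ and

$$F_\xi(x):=\sum_{j\ge0}\eta_j\,S\big(2^j(x-c_j)\big).$$

We take $\eta_j:=2^{-(p+1)j}$ in case (a) and $\eta_j:=2^{-j^2}$ in case (b). Termwise differentiation gives the asserted smoothness. The function $F_\xi$ is nondecreasing, and $F_\xi(\xi)=0$ because $2^j(\xi-c_j)\in[0,1)$.

For $0<|x-\xi|<8$, choose $j\ge0$ with $2^j|x-\xi|\in[4,8)$. The $j$th argument of $S$ then has modulus in $[3,9]$, and all terms of index at most $j-3$ vanish. Consequently,

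$$F_\xi'(x)\ge c\,2^j\eta_j>0,\qquad|F_\xi(x)|\le\sum_{i\ge\max\{0,j-2\}}\eta_i .$$

So $\xi$ is the unique solution, and the problem is strictly feasible. In case (a), we obtain $F_\xi'\ge c|x-\xi|^p\ge c|F_\xi|^{p/(p+1)}$ near $\xi$. By (15), inequality (2) holds with $\theta=(2p+1)/(2p+2)$.

It remains to choose $\xi$. We construct half-open dyadic intervals $I_k$ of length $2^{-6k}$ such that $z_1,\dots,z_{k+1}$ are the same for all $\xi\in I_k$. We start with $I_0:=[1,2)$.

One of the two outer quarters of $I_k$ has distance at least $2^{-6k-2}$ from $z_{k+1}$. Let $I_{k+1}$ be the leftmost dyadic interval of length $2^{-6k-6}$ in that quarter. Its closure lies in $I_k$.

Let $\xi\in I_{k+1}$ and $|x-z_{k+1}|<2^{-6k-3}$. The numbers $c_j$ with $j\le6k+6$ do not depend on $\xi$. For larger $j$, we have $2^j|x-\xi|\ge16$, so the $j$th term equals $\pm\eta_j$ with a sign independent of $\xi$. Hence all these functions $F_\xi$ have the same germ at $z_{k+1}$, and they lead to the same point $z_{k+2}$.

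The common point $\xi$ of the intervals satisfies $|z_{k+1}-\xi|\ge2^{-6k-2}$ for all $k\ge0$. □

In particular, no deterministic method with a bounded number of evaluations per iteration converges R-superlinearly throughout either class. Theorem 3.4 therefore becomes false, for any such method, if (2) is dropped or if $C^\infty$ is replaced by $C^p$ for a fixed $p$.

## 5 Conclusions

For infinitely differentiable complementarity problems, a Łojasiewicz inequality with an unknown exponent suffices for Q-quadratic convergence of a modified Kanzow-Petra method to any accumulation point. Neither analyticity nor isolatedness is needed, and all subproblems are linear. For analytic data, the existence of an accumulation point is the only hypothesis.

These results are asymptotic. We have no bound on the work done before the final run. The cost of selecting the equations grows rapidly with $N_k$, high-order difference quotients require high precision, and we report no numerical experiments. As in [14], the limit need not solve (1) unless a condition such as the $P_0$-property holds.

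We have also not derived (2) from an error bound at nonisolated solutions of nonanalytic problems. In that setting, and for data of low smoothness, our theorem complements the results of [6, 9, 15] and does not replace them.
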